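\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\ind}{\perp\!\!\!\perp}

\title{Testable Hypotheses about Treatment Effect Heterogeneity with Censored Duration Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article determines which hypotheses about conditional treatment effects on a duration can be tested when censoring may depend on covariates in an arbitrary way. We consider randomized experiments with bounded hazards in which treatment does not affect censoring. A restriction on the two conditional survival curves admits a consistent test with correct size if and only if it is a system of homogeneous linear inequalities in the curves and their densities, imposed date by date. The answer is the same however light the censoring is. Among all continuous real-valued effect measures, homogeneity across subpopulations can be tested only for the ratio of survival probabilities at a fixed horizon and its monotone transformations. For average effects, distribution effects and hazard ratios, there are fixed alternatives against which no test has power above its size. For the survival ratio we give a sign-flip test that is valid in finite samples, estimates no nuisance function, detects alternatives at the $n^{-1/2}$ rate, and lets censoring depend on unobserved heterogeneity.

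\medskip\noindent\textbf{\textit{Keywords:}} Causal inference; censoring; collapsibility; duration data; survival ratio; testability
\end{abstract}

\section{Introduction}

Whether a program works equally well for everyone is a central question in policy evaluation. The answer governs who should be treated and how far a finding carries over to other populations; see e.g.\ \citet{crump} and \citet{ding}. When the outcome is a duration, censoring complicates the question. \citet{santanna} uses Kaplan--Meier integrals to test for zero and for homogeneous conditional effects. His tests need no estimate of the conditional censoring distribution, because covariates are assumed to be uninformative about censoring once treatment status and the outcome are given. Yet the characteristics suspected of modifying an effect, such as age or past earnings, often predict dropout too. He leaves covariate-dependent censoring as an open problem, and points out that conditional Kaplan--Meier estimators would bring smoothness assumptions, tuning parameters and truncation with them.

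In this article, we show that the need for such restrictions depends on the hypothesis, and we find exactly the hypotheses that can be tested without them. We study a randomized experiment in which censoring is independent of the outcome given covariates and is unaffected by treatment. Write $S_0,S_1$ for the conditional survival curves and $f_0,f_1$ for their densities. Our main result is that a restriction on these curves is testable if and only if it can be written as a system of inequalities
\[
a_0(y)S_0(y)+a_1(y)S_1(y)+b_0(y)f_0(y)+b_1(y)f_1(y)\ge 0\quad\text{for almost every }y.
\]
Likewise, homogeneity of a continuous effect measure is testable if and only if each of its level sets has this form. For real-valued measures the criterion leaves a single candidate, the survival ratio $S_1(c)/S_0(c)$ at a fixed horizon $c$. In particular, the tests of \citet{santanna} for zero and for homogeneous average effects have no counterpart in this model, even if every subpopulation is censored with probability below one percent.

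The argument has three components. First, a subpopulation can hide two types that are censored at different rates, so a testable hypothesis must be preserved when such types are pooled. Second, a gambler's ruin argument shows that repeated pooling with arbitrarily light censoring can join the past of one pair of curves to the future of another. Third, we prove that a compact convex set of curves that is closed under this operation is described by date-by-date linear inequalities.

The closest impossibility results are those of \citet{robins}, for estimation with coarsened data, and \citet{shah}, for conditional independence. We borrow their device of hiding random labels in the covariates. They treat particular problems, whereas we characterize all testable hypotheses in our model. Recent tests of heterogeneity with censored outcomes estimate the conditional survival and censoring curves \citep{osom} or assume a Cox model \citep{koletzko}; our results show that restrictions of some such kind are unavoidable for their effect scales. The literature on effect measures emphasizes collapsibility \citep{martinussen,colnet}, which we find to be necessary but far from sufficient. The survival ratio has been advocated on mechanistic grounds \citep{sheps,huitfeldt}, and additive hazards, under which it is homogeneous, are known to preserve covariate balance among survivors \citep{vansteelandt,aalen}. We use that last fact to build a test. To our knowledge, the converse, that no other real-valued measure will do, is new.

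In summary, this article provides $(i)$ a necessary and sufficient condition for testability under covariate-dependent censoring, $(ii)$ a uniqueness theorem for the survival ratio that assumes only continuity of the effect measure, and $(iii)$ a finite-sample test of its homogeneity.

Section 2 describes the framework and the structure of the null hypothesis. Section 3 contains the main theorems. Section 4 presents the sign-flip test and treats other censoring mechanisms, and Section 5 concludes. Proofs are in the Appendix.

\textbf{Notation}: $1\{A\}$ is the indicator of $A$, and inequalities between vectors hold coordinatewise. A prime denotes transposition, $|\cdot|$ is the $\ell^1$ norm of a vector, and $\|\cdot\|$ is the supremum norm. The letter $K$ stands for a constant that may change from line to line.

\section{Testing with covariate-dependent censoring}

\subsection{Statistical framework}

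Let $T\in\{0,1\}$ be the treatment indicator, $X\in\RR^k$ the covariates, $Y(0)$ and $Y(1)$ the potential durations, and $C$ the censoring time. Follow-up ends at $\tau<\infty$, so that $0\le C\le\tau$. With $Y=Y(T)$, we observe $n$ iid copies of $(Q,\delta,T,X)$, where $Q=\min(Y,C)$ and $\delta=1\{Y\le C\}$.

Let $\cS_M$ be the set of pairs $S=(S_0,S_1)$ of survival curves on $[0,\tau]$ of the form $S_t(y)=\exp(-\int_0^y\lambda_t)$, with hazards $0\le\lambda_t\le M$. Write $f_t=\lambda_tS_t$ for the densities and $\rho=S_1/S_0$ for the survival ratio. A superscript, as in $\rho^S$, indicates the pair when needed. The set $\cS_M$ is convex, and compact in the supremum norm. Put $\cS=\bigcup_M\cS_M$ and $S_t(y|x)=\PP(Y(t)>y\mid X=x)$. Fix $M>0$ and $\varepsilon\in(0,1)$.

\begin{assumption}\label{a:main}
$(i)$ $T\ind(X,Y(0),Y(1),C)$ and $0<\PP(T=1)<1$; $(ii)$ $(Y(0),Y(1))\ind C\mid X$ and $\PP(C=\tau\mid X)\ge1-\varepsilon$ a.s.; $(iii)$ $S(\cdot|X)\in\cS_M$ a.s.
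\end{assumption}

Under Assumption \ref{a:main} the conditional curves are identified on $[0,\tau]$, and the probability of complete follow-up is bounded away from zero. Nothing is assumed about how the outcome or censoring distributions vary with $x$.

Given a family $\fC$ of disjoint nonempty subsets of $\cS_M$, we consider
\begin{equation}\label{h0}
H_0:\ \text{there is }\cC\in\fC\text{ such that }S(\cdot|X)\in\cC\ \text{a.s.}
\end{equation}
A family with one member expresses hypotheses such as zero conditional effect or conditional stochastic dominance. If $\fC$ consists of the level sets of an effect measure $\theta$, which may be any function of the pair $S$, then \eqref{h0} says that $\theta(S(\cdot|X))$ is homogeneous across subpopulations.

We call $\fC$ \emph{closed} if, whenever $S^m$ and $U^m$ lie in a common member for each $m$ and converge uniformly to $S$ and $U$, the limits also lie in a common member. This holds for a single closed set, and for the level sets of any continuous map from $\cS_M$ to a metric space.

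We call $H_0$ \emph{testable} if, for every $\alpha\in(0,1)$, there are tests that reject with probability at most $\alpha$ for every $n$ and every null distribution in the model, and with probability tending to one under every other distribution in the model.

\subsection{Characterization of the null hypothesis}

Consider a population with two types. A fraction $w$ has curves $S$ and is censored at a date $c\in(0,\tau)$ with probability $1-\kappa_S$. The rest has curves $U$ and is censored at $c$ with probability $1-\kappa_U$. There is no other censoring before $\tau$, and $\kappa_S,\kappa_U\in[1-\varepsilon,1]$. Suppose that $\rho^S(c)=\rho^U(c)$ or that $\kappa_S=\kappa_U$. Then there is a $\kappa$ between $\kappa_S$ and $\kappa_U$ for which
\begin{equation}\label{pool}
R(y)=\begin{cases}wS(y)+(1-w)U(y),&y\le c,\\ \{w\kappa_SS(y)+(1-w)\kappa_UU(y)\}/\kappa,&y>c,\end{cases}
\end{equation}
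is continuous at $c$, and $R\in\cS_M$. We call $R$ a \emph{pooled pair} of $S$ and $U$. In each arm, the law of $(Q,\delta)$ in this population equals that of a single type with curves $R$, censored at $c$ with probability $1-\kappa$. Indeed, the two have the same at-risk probabilities and the same density of observed exits. We call $\cC\subset\cS_M$ \emph{stable} if it contains all pooled pairs of its elements and is closed under $L^1$ convergence of densities.

To see what stability excludes, let $S_0$ and $S_1$ meet at $c$ and at $\tau$, and let the area under $S_1-S_0$ be $-d$ on $[0,c]$ and $d>0$ on $[c,\tau]$. Let $U=(S_1,S_0)$. The restricted average effect is zero for both types. With $w=1/2$, $\kappa_S=1$ and $\kappa_U=1-\varepsilon$, the pooled pair has average effect $d\varepsilon/(2-\varepsilon)$.

If $\rho^S(c)=\rho^U(c)$, the \emph{splice} of $S$ and $U$ at $c$ is the pair that has the hazards of $S$ up to $c$ and those of $U$ afterwards. A single pooling moves only a small step toward the splice when $\varepsilon$ is small. The next lemma shows that the steps accumulate.

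\begin{lemma}\label{l:splice}
For every $\varepsilon\in(0,1)$, a stable set is compact, convex and closed under splicing.
\end{lemma}

Closure under splicing resembles the stability under pasting studied by \citet{delbaen} for sets of probability measures. Here pasting is allowed only where the survival ratios agree. We call $\cC$ a \emph{linear differential system} if there are countably many bounded measurable functions $a_j,b_j:[0,\tau]\to\RR^2$ such that
\begin{equation}\label{lds}
\cC=\{S\in\cS_M:\ a_j(y)'S(y)+b_j(y)'f(y)\ge0\ \text{for all }j\text{ and a.e. }y\}.
\end{equation}

\begin{lemma}\label{l:rep}
A nonempty subset of $\cS_M$ that is compact, convex and closed under splicing is a linear differential system.
\end{lemma}

The inequalities in \eqref{lds} survive multiplication by the unknown probability $\PP(C\ge y\mid X)$ and averaging over $X$. They can therefore be checked on the observed data without any correction for censoring.

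\subsection{Test statistic}

For $t\in\{0,1\}$, let
\[
H_t(y,x)=\PP(Q\ge y,X\le x\mid T=t),\qquad N_t(y,x)=\PP(Q\le y,\delta=1,X\le x\mid T=t).
\]
Let $O_t(\PP)$ be the array of their values at rational arguments, and let $\hat O_t$ be its sample analogue, based on the $n_t$ units in arm $t$. Let $\mathcal N$ be the closure, under pointwise convergence, of the set of arrays $O=(O_0,O_1)$ generated by null distributions in the model. This set is compact. Define
\[
KS_n=\min_{O\in\mathcal N}\ \max_{t}\ \sqrt{n_t}\,\|\hat O_t-O_t\|,\qquad d(\PP)=\min_{O\in\mathcal N}\ \max_t\ \|O_t(\PP)-O_t\|,
\]
where an empty arm contributes zero. The critical value is $c_\alpha=K_0(\sqrt k+\sqrt{\log(1/\alpha)})$, with $K_0$ the universal constant specified in the Appendix.

\section{Testability theory}

\subsection{Size and power}

\begin{theorem}\label{t:main}
Let Assumption \ref{a:main} hold.
\begin{enumerate}
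\item Suppose some member of $\fC$ is not stable, as is the case whenever it is not a linear differential system. Then there is an alternative $\PP_1$, in which the curves take just two values and censoring is independent of all other variables, with the following property. If $X$ is uniform on $\{0,1\}^k$, every test $\phi_n$ satisfies
\begin{equation}\label{bound}
\EE_{\PP_1}\phi_n\le\sup_{\PP\in H_0}\EE_{\PP}\phi_n+n^22^{-k}.
\end{equation}
If instead $X$ has a coordinate that is uniform on $[0,1]$, then \eqref{bound} holds without its last term.
\item Suppose $\fC$ is closed and each member is a linear differential system. Then the test that rejects when $KS_n>c_\alpha$ has size at most $\alpha$ for every $n$. Every alternative $\PP$ has $d(\PP)>0$, and, given $n_0$ and $n_1$, the power is at least $1-\beta$ when $\sqrt{\min(n_0,n_1)}\,d(\PP)>c_\alpha+c_\beta$.
\end{enumerate}
\end{theorem}

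\begin{corollary}\label{c:iff}
A restriction $S(\cdot|X)\in\cC$ is testable if and only if $\cC$ is a linear differential system. Homogeneity of a continuous effect measure is testable if and only if each of its level sets is a linear differential system. Neither condition depends on $\varepsilon$.
\end{corollary}

The gap between the two cases is wide. In the first, detecting one fixed alternative with $k$ binary covariates takes at least of order $2^{k/2}$ observations. In the second, of order $k/d(\PP)^2$ observations suffice. The undetectable alternative is not exotic: it has two subgroups and satisfies the censoring assumption of \citet{santanna}. Since \eqref{bound} holds for each $n$, asking only for uniform asymptotic size control would not help.

\begin{remark}
The following hypotheses are testable: zero conditional distribution effect, $S_1=S_0$; conditional first-order stochastic dominance, $S_1\ge S_0$; and homogeneity of the curve $\rho(\cdot)$, which is homogeneity of the hazard difference. So is homogeneity of the curve $y\mapsto\int_0^y(f_1-f_0)/(S_0+S_1)$, whose level sets are given by $f_1-f_0=\gamma(y)(S_0+S_1)$.
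\end{remark}

\begin{remark}
The following are not testable.
\begin{itemize}
\item Zero, or homogeneous, restricted average effect, by the example in Section 2.2.
\item Homogeneity of the distribution effect $S_1-S_0$. Take an effect that vanishes up to $c$ but not afterwards. Splicing two pairs that have this effect and different heights at $c$ rescales it.
\item Conditional second-order dominance. Splicing can remove the early gain that offsets a later loss.
\item Homogeneity of the hazard ratio. Its level sets are not convex \citep{martinussen}, so this fails even without censoring.
\end{itemize}
\end{remark}

\subsection{Real-valued effect measures}

Most applications summarize the effect in one number. We call $\theta:\cS\to\RR$ continuous if it is continuous on every $\cS_M$. Restricted means, risk differences and Mann--Whitney probabilities restricted to $[0,\tau]$ all qualify. The next theorem does not require $\theta$ to be differentiable, to be invariant to the time scale, or even to vanish when there is no effect.

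\begin{theorem}\label{t:ratio}
Let $\theta:\cS\to\RR$ be continuous, and fix $\varepsilon\in(0,1)$. Homogeneity of $\theta$ is testable under Assumption \ref{a:main} for every $M$ if and only if
\[
\theta(S)=g\!\left(\frac{S_1(c)}{S_0(c)}\right)
\]
for some $c\in(0,\tau]$ and some continuous monotone function $g$.
\end{theorem}

\citet{sheps} asked whether one should count the living or the dead. For testing homogeneity with censored data, one must count the living. Step 3 of the proof also rules out the risk ratio $\{1-S_1(c)\}/\{1-S_0(c)\}$, because its level sets are not closed under splicing.

\section{Some extensions of the basic setup}

\subsection{A finite-sample test for a homogeneous survival ratio}

The statistic $KS_n$ establishes that a test exists, but it is not meant for computation. For the survival ratio there is a simple test, and it is valid under weaker conditions than Assumption \ref{a:main}. Let $V$ be unobserved heterogeneity, which may affect both the outcome and censoring.

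\begin{assumption}\label{a:sep}
$T\ind(X,V)$, $\ Y\ind C\mid T,X,V$, and, for some unknown functions $G_0$, $G_1$ and $G$,
\[
\PP(C\ge y\mid T=t,X,V)=G_t(y)\,G(y|X,V).
\]
\end{assumption}

A factorization of this kind is used by \citet{kong}. It allows one cause of censoring that depends on the arm and another that depends on individual characteristics. Durations may now be discrete, and there is no condition on hazards, tails or length of follow-up. Let $E$ be a finite set of horizons or an interval. The null hypothesis is that, for some function $r$,
\begin{equation}\label{h0r}
\PP(Y\ge y\mid T=1,X,V)=r(y)\,\PP(Y\ge y\mid T=0,X,V)\quad\text{a.s., for each }y\in E.
\end{equation}

Pair the $i$th treated unit with the $i$th control, for $i\le m=\min(n_0,n_1)$. Let $X_i^1$ and $X_i^0$ be their covariates, and let $Q_i^{\min}$ be the smaller of their two observed times. For $\sigma\in\{-1,1\}^m$, define
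\[
KS^{sr}(\sigma)=\sup_{y\in E,\,x}\Big|\frac1{\sqrt m}\sum_{i=1}^m\sigma_i\,1\{Q_i^{\min}\ge y\}\big(1\{X_i^1\le x\}-1\{X_i^0\le x\}\big)\Big|.
\]
The test rejects when $KS^{sr}(1,\dots,1)$ exceeds the $1-\alpha$ quantile of $KS^{sr}(\sigma)$ over uniformly drawn signs. Put
\[
\Delta=\sup_{y\in E,\,x}\big|H_1(y,x)H_0(y,\infty)-H_0(y,x)H_1(y,\infty)\big|.
\]

\begin{theorem}\label{t:exact}
Let Assumption \ref{a:sep} hold, and condition on the assignments, with $m\ge1$.
\begin{enumerate}
\item Under \eqref{h0r}, the test rejects with probability at most $\alpha$.
\item Its power is at least $1-\beta$ when $\sqrt m\,\Delta\ge K\big(\sqrt k+\sqrt{\log(1/\alpha)}+\sqrt{\log(1/\beta)}\big)$, where $K$ is universal.
\item If $V$ is constant and $\PP(Q\ge y\mid T,X)>0$ a.s.\ for each $y\in E$, then $\Delta>0$ whenever \eqref{h0r} fails.
\end{enumerate}
\end{theorem}

The reason is that, under \eqref{h0r}, the chance that both members of a pair are still under observation does not depend on which of them was treated.

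\subsection{Other censoring mechanisms}

Now let $C=C(T)$, where $C(0)$ and $C(1)$ are potential censoring times. In Assumption \ref{a:main}, replace $C$ by $(C(0),C(1))$ in the independence conditions, and require $\PP(C(t)=\tau\mid X)\ge1-\varepsilon$ for both $t$.

\begin{theorem}\label{t:other}
\leavevmode
\begin{enumerate}
\item Suppose, in addition, that $(C(0),C(1))\ind(X,Y(0),Y(1))$. For a closed family $\fC$, the hypothesis \eqref{h0} is testable if and only if every member of $\fC$ is convex.
\item Without that addition, homogeneity of a continuous $\theta:\cS\to\RR$ is testable for every $M$ only if $\theta$ is constant.
\end{enumerate}
\end{theorem}

For continuous real-valued measures we thus have three regimes. If censoring depends only on the arm, homogeneity is testable exactly for the collapsible measures, meaning those with convex level sets. If it depends on covariates, only the survival ratio remains, and Theorem \ref{t:exact} allows a separate dependence on the arm as well. If arm and covariates may interact in the censoring mechanism, nothing remains.

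\section{Conclusion and suggestions for further work}

We have characterized the hypotheses about conditional treatment effects that can be tested when outcomes and censoring vary freely with the covariates. They are the linear differential systems, and the survival ratio is the only continuous real-valued measure whose homogeneity is among them. Tests on other scales remain legitimate when there are few covariate cells, or when the conditional distributions are suitably restricted. Their validity then rests on those restrictions, and randomization cannot replace them.

We have not studied the best attainable power under a given degree of smoothness. It would also be useful to know which hypotheses remain testable under noncompliance, where the curves of compliers are differences of identified curves and not mixtures of them.

\appendix
\section{Mathematical proofs}

We use the following standard bound. For a class of sets with VC dimension at most $v$ and an iid sample of size $n$ from $P$, the empirical measure $P_n$ satisfies
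\begin{equation}\label{vc}
\sqrt n\,\sup_A|P_n(A)-P(A)|\le K\big(\sqrt v+\sqrt{\log(1/\alpha)}\big)
\end{equation}
with probability at least $1-\alpha$, where $K$ is universal. The same bound holds for $\sup_A|n^{-1/2}\sum_i\sigma_i1\{z_i\in A\}|$ with fixed points $z_i$ and independent uniform signs. Both follow from the entropy bounds in \citet[Sections 2.2, 2.6 and 2.14]{vdvw} and the bounded differences inequality of \citet{mcdiarmid}. Orthants in $\RR^{k+1}$ have VC dimension $k+1$. We choose $K_0$ so that, by \eqref{vc} and a union bound, $\max_t\sqrt{n_t}\|\hat O_t-O_t(\PP)\|\le c_\alpha$ with probability at least $1-\alpha$, given the assignments.

\subsection*{Proof of Lemma \ref{l:splice}}

Let $\cC$ be stable. Taking $\kappa_S=\kappa_U=1$ in \eqref{pool} shows that it is convex. Densities are bounded by $M$, so uniform convergence of the curves implies weak $L^1$ convergence of the densities. By Mazur's theorem, $\cC$ is closed in the supremum norm, and hence compact.

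Let $S,U\in\cC$ satisfy $\rho^S(c)=\rho^U(c)$, so that $U(c)=\mu S(c)$ for some $\mu>0$. For $a,b\in[0,1]$, let $R^{a,b}$ equal $(1-a)S+aU$ on $[0,c]$, and set
\[
R^{a,b}(y)=s(a)\{(1-b)S(y)+bU(y)/\mu\}\quad\text{for }y>c,\qquad s(a)=1-a+a\mu.
\]
The splice is $R^{0,1}$. All these pairs have the same survival ratio at $c$. For each $a$, the mixture $(1-a)S+aU\in\cC$ is one of the pairs $R^{a,b}$.

Fix an integer $N$, write $s_j=s(j/N)$, and define
\[
g_j=\min\{1-b:\ R^{j/N,b}\in\cC\},\qquad j=0,\dots,N.
\]
Then $0\le g_j\le1$ and $g_N=0$. For $0<j<N$, pool the minimizers for $j-1$ and $j+1$ with $w=1/2$, retaining the first with probability $1-\varepsilon$ and the second with probability one. The result is $R^{j/N,b}$ with
\[
1-b=\frac{r_jg_{j-1}+g_{j+1}}{1+r_j},\qquad r_j=(1-\varepsilon)\frac{s_{j-1}}{s_{j+1}}.
\]
It belongs to $\cC$, so $g_j\le1-b$, that is,
\[
g_j-g_{j+1}\le r_j(g_{j-1}-g_j).
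\]
For large $N$ we have $0<r_j\le r:=1-\varepsilon/2$ for all $j$. By induction $g_j-g_{j+1}\le r^j$, and so $g_j\le r^j/(1-r)$. Take $j=\lfloor\sqrt N\rfloor$ and let $N\to\infty$. The elements $R^{j/N,1-g_j}$ of $\cC$ converge to $R^{0,1}$. \qed

\subsection*{Proof of Lemma \ref{l:rep}}

Choose a countable subset $\{U^l\}_{l\ge1}$ of $\cC$ that is dense for the $L^1$ distance between densities and closed under rational convex combinations. Let $\mathcal K(y)\subset\RR^4$ be the closure of
\[
\{s\,(U^l(y),f^{U^l}(y)):\ s\ge0,\ l\ge1\}.
\]
For a.e.\ $y$ this is a closed convex cone. Put
\[
\mathcal D=\{S\in\cS_M:\ (S(y),f^S(y))\in\mathcal K(y)\text{ for a.e. }y\}.
\]
The set $\mathcal D$ is convex. It contains $\cC$, because $L^1$ convergence implies a.e.\ convergence along a subsequence.

For rational $v\in\RR^4$, let $u_v(y)$ be the Euclidean projection of $v$ on $\mathcal K(y)$, minus $v$. This function is bounded, and it is measurable as a limit of measurably chosen approximate projections. By Moreau's decomposition, the vectors $u_v(y)$ form a dense subset of the dual cone of $\mathcal K(y)$. Hence $\mathcal D$ is a linear differential system, and it remains to prove $\mathcal D\subset\cC$.

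Let $\rho^-(y)$ and $\rho^+(y)$ be the minimum and maximum of $\rho^U(y)$ over $U\in\cC$. These functions are continuous, since the ratios are uniformly Lipschitz. The set $B=\{y:\rho^-(y)=\rho^+(y)\}$ is closed and contains $0$.

Fix $S\in\mathcal D$. Then $\rho^-\le\rho^S\le\rho^+$ almost everywhere, and so everywhere. Since $\cC$ is closed, it suffices to treat $(1-s)S+s\sum_l2^{-l}U^l\in\mathcal D$ for small $s>0$. The ratio of a mixture is a positively weighted average of the ratios of its components. We may therefore assume
\begin{equation}\label{strict}
\rho^-(y)<\rho^S(y)<\rho^+(y)\quad\text{for all }y\notin B.
\end{equation}

\emph{Step 1: approximation on short intervals.} Write $\zeta^U=(\rho^U,\lambda_0^U,\lambda_1^U)$. We claim that for every $\eta>0$ there is $\nu\in(0,\eta]$ with this property: for any finitely many nonoverlapping intervals $I_i$ of length at most $\nu$, there are $Z^i\in\cC$ with
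\begin{equation}\label{short}
\sum_i\int_{I_i}|\zeta^{Z^i}-\zeta^S|\le K\eta,
\end{equation}
where $K$ depends only on $M$ and $\tau$.

For a.e.\ $y$, the point $\zeta^S(y)$ lies in the closure of $\{\zeta^{U^l}(y)\}_l$. By inner regularity, there are finitely many disjoint compact sets $F_l$, covering $[0,\tau]$ up to measure $\eta$, such that $|\zeta^{U^l}-\zeta^S|<\eta$ on $F_l$. Take $\nu$ smaller than the distance between any two of them. Set $Z^i=U^l$ if $I_i$ meets $F_l$, and $Z^i=U^1$ if it meets none. Since all the functions $\zeta$ are uniformly bounded, \eqref{short} follows.

\emph{Step 2: exact matching away from $B$.} Say that $S$ is \emph{matched} on an interval if some element of $\cC$ is a constant multiple of $S$ there. We use a tracking argument in the spirit of \citet{filippov}.

Let $y\notin B$. By \eqref{strict}, there are $U^-,U^+\in\cC$, a number $d>0$, and a closed neighborhood $I$ of $y$ in $[0,\tau]$ on which
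\[
\rho^{U^-}+2d\le\rho^S\le\rho^{U^+}-2d.
\]
Constants in this step may depend on $d$. Split $I$ into intervals $I_i=[y_i,y_{i+1}]$ of length at most $\nu$, and take $Z^i$ from Step 1. Start from $r_1=\rho^S(y_1)$.

Suppose that $|r_i-\rho^S(y_i)|\le d$. If $\rho^{Z^i}(y_i)\le r_i$, let $W^i=(1-w_i)Z^i+w_iU^+$, where $w_i\in[0,1)$ solves
\[
(1-w_i)Z_0^i(y_i)\{r_i-\rho^{Z^i}(y_i)\}=w_iU_0^+(y_i)\{\rho^{U^+}(y_i)-r_i\}.
\]
Otherwise use $U^-$ in the same way. In both cases $W^i\in\cC$ and $\rho^{W^i}(y_i)=r_i$. Because all curves are at least $e^{-M\tau}$,
\[
|\lambda^{W^i}-\lambda^{Z^i}|\le Kw_i\le K|\rho^{Z^i}(y_i)-r_i|\quad\text{a.e.}
\]
Set $r_{i+1}=\rho^{W^i}(y_{i+1})$ and $D_i=\int_{I_i}|\lambda^{W^i}-\lambda^S|$.

The derivative of $\log\rho$ is $\lambda_0-\lambda_1$, so $|r_i-\rho^S(y_i)|\le K\sum_{j<i}D_j$. Using also the Lipschitz property of the ratios, we obtain
\[
D_i\le K\int_{I_i}|\zeta^{Z^i}-\zeta^S|+K(y_{i+1}-y_i)\Big(\nu+\sum_{j<i}D_j\Big).
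\]
The discrete Gronwall inequality and \eqref{short} give $\sum_{j\le i}D_j\le K\eta$. For small $\eta$ this implies $|r_{i+1}-\rho^S(y_{i+1})|\le d$, so the construction runs through all of $I$.

Consecutive $W^i$ have equal ratios where their intervals meet. Splicing them gives $R\in\cC$ with $\rho^R(y_1)=\rho^S(y_1)$ and $\int_I|\lambda^R-\lambda^S|\le K\eta$. Letting $\eta\to0$ and using compactness of $\cC$, we find that $S$ is matched on $I$.

Matches on adjacent intervals can be spliced. Thus $S$ is matched on every compact subinterval of a component of $[0,\tau]\setminus B$. By compactness of $\cC$, it is matched on the closure of each component.

\emph{Step 3: assembly.} Cover $[0,\tau]$ by a grid of closed intervals of length at most $\nu$. In each one that meets $B$, mark the first and the last point of $B$. The marked points divide $[0,\tau]$ into finitely many cells. Each cell either has length at most $\nu$ or is the closure of a component of $[0,\tau]\setminus B$. Use Step 1 on cells of the first kind and Step 2 on the others. All elements of $\cC$ have the same ratio at the marked points, so the chosen elements can be spliced. The result is an $R\in\cC$ with $\int_0^\tau|\lambda^R-\lambda^S|\le K\eta$. As $\eta$ is arbitrary, $S\in\cC$. \qed

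\subsection*{Proof of Theorem \ref{t:main} and Corollary \ref{c:iff}}

\emph{Part 1.} By Lemmas \ref{l:splice} and \ref{l:rep}, a member that is not a linear differential system is not stable. Let $\cC\in\fC$ be not stable, and let $X$ be uniform on $\{0,1\}^k$.

Suppose first that a pooled pair $R$ of $S,U\in\cC$ lies outside $\cC$. Under $\PP_1$, let the curves be $R$ when $x_1=0$ and $S$ when $x_1=1$, and censor everyone at $c$ with probability $1-\kappa$. This is an alternative, because the members of $\fC$ are disjoint.

Now draw a null distribution at random. Independently for each $x$ with $x_1=0$, assign curves and retention probability $(S,\kappa_S)$ with probability $w$, and $(U,\kappa_U)$ otherwise. When $x_1=1$, assign $(S,\kappa)$. Every draw satisfies Assumption \ref{a:main} and $H_0$. Given that the $n$ sampled covariate vectors are distinct, the assigned types are independent. By Section 2.2, the conditional law of the data, averaged over the draw, is then the same as under $\PP_1$. The covariate vectors fail to be distinct with probability at most $n^22^{-k}$. This proves \eqref{bound}.

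Suppose next that $S^m\in\cC$ have densities converging in $L^1$ to those of $S\notin\cC$. Let $\PP_1$ have curves $S$ when $x_1=0$ and $S^1$ when $x_1=1$, with $C=\tau$. Replacing $S$ by $S^m$ gives null distributions whose observed laws converge to that of $\PP_1$ in total variation. Again \eqref{bound} holds.

For a uniform covariate, apply these constructions to its first $l$ binary digits and let $l\to\infty$. The alternative depends only on the first digit.

\emph{Part 2.} The size and power bounds follow from the choice of $K_0$ and the triangle inequality. Since $\mathcal N$ is closed, $d(\PP)=0$ implies $O(\PP)\in\mathcal N$. It remains to show that a distribution $\PP$ in the model is null whenever $O(\PP^m)\to O(\PP)$ pointwise for some null distributions $\PP^m$.

Let $\cC^m$ be the member of $\fC$ associated with $\PP^m$, and pick $S^m\in\cC^m$. Along a subsequence, $S^m$ converges to an element of some $\cC^*\in\fC$. Since $\fC$ is closed and its members are disjoint, every limit point of a sequence $U^m\in\cC^m$ lies in $\cC^*$. By compactness of $\cS_M$,
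\begin{equation}\label{usc}
\sup_{U\in\cC^m}\ \inf_{S\in\cC^*}\|U-S\|\to0.
\end{equation}

Take one of the inequalities $(a,b)$ defining $\cC^*$. For an interval $I$, put $L_I(S)=\int_I(a'S+b'f^S)$. Approximating $b$ in $L^1$ by step functions shows that the maps $L_I$ are uniformly equicontinuous on $\cS_M$. They are nonnegative on $\cC^*$. By \eqref{usc}, $L_I\ge-\eta_m$ on $\cC^m$ for all $I$, where $0\le\eta_m\to0$.

For a half-open box $A$ with rational corners, let $H(y,A)$ and $N(y,A)$ be the two-arm vectors obtained by replacing $\{X\le x\}$ with $\{X\in A\}$. Under any distribution in the model,
\begin{equation}\label{ident}
\int_Ia(y)'H(y,A)\,dy+\int_Ib(y)'N(dy,A)=\EE\big[1\{X\in A\}\,L_{I\cap[0,C]}(S(\cdot|X))\big].
\end{equation}
Under $\PP^m$ this is at least $-\eta_m$. The left side converges to its value under $\PP$. For the first term, the monotone functions $H(\cdot,A)$ converge at rational points and hence almost everywhere. For the second, the functions $N(\cdot,A)$ converge and have densities bounded by $M$.

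Therefore \eqref{ident} is nonnegative under $\PP$ for all such $A$ and $I$. It follows that
\[
\PP(C\ge y\mid X)\{a(y)'S(y|X)+b(y)'f(y|X)\}\ge0\quad\text{for a.e. }y,\ \text{a.s.}
\]
The first factor is positive and there are countably many inequalities. Hence $S(\cdot|X)\in\cC^*$ a.s.

Corollary \ref{c:iff} follows from the two parts, since continuity of the maps $L_I$ shows that a linear differential system is closed. \qed

\subsection*{Proof of Theorem \ref{t:ratio}}

The level sets of $g(\rho(c))$ in $\cS_M$ have the form $r_1\le\rho(c)\le r_2$. Because $\log\rho$ is $M$-Lipschitz, this is equivalent to
\[
r_1e^{-M|y-c|}S_0(y)\le S_1(y)\le r_2e^{M|y-c|}S_0(y)\quad\text{for a.e. }y.
\]
Sufficiency follows from Corollary \ref{c:iff}.

For necessity, we may assume that $\theta$ is not constant. By Theorem \ref{t:main} and Lemma \ref{l:splice}, its level sets in $\cS$ are convex and closed under splicing. Identify a pair with its density $f\in L^\infty([0,\tau];\RR^2)$. Let $\cS^\circ$ be the open convex set of pairs whose densities are bounded away from zero. The function $\theta$ is continuous on $\cS^\circ$ for the $L^\infty$ norm. Every pair is an endpoint of a segment that otherwise lies in $\cS^\circ$, so it suffices to work there.

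\emph{Step 1: regular level sets are hyperplanes.} This step adapts an argument from the theory of elicitable functionals \citep{steinwart}. On any segment, $\theta$ is continuous with convex level sets, and so is monotone. Hence the sets $\{\theta<u\}$ and $\{\theta>u\}$ in $\cS^\circ$ are open and convex.

Call $u$ \emph{regular} if some segment in $\cS^\circ$ has endpoint values on both sides of $u$ and takes the value $u$ at only one point, $S^*$. Between the endpoint values of any segment, all but countably many $u$ are regular.

Fix a regular $u$. By separation, there are a continuous linear functional $L\ne0$ and a number $\ell$ with $L<\ell$ on $\{\theta<u\}$ and $L>\ell$ on $\{\theta>u\}$. The set $\Pi=\cS^\circ\cap\{L=\ell\}$ contains $S^*$, and $\theta=u$ on it. Suppose that $U\in\cS^\circ$ had $\theta(U)=u$ and $L(U)\ne\ell$. Points of the segment that are close to $S^*$ and on the same side of $\Pi$ as $U$ are mixtures of $U$ and a point of $\Pi$. They would have value $u$, contradicting regularity. So $\Pi$ is exactly the level set in $\cS^\circ$, and $\theta-u$ has the sign of $L-\ell$ there.

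We also need that, for $h\in L^\infty$ and $c\in[0,\tau]$,
\begin{equation}\label{small}
L(h\,1_{[c-\nu,c+\nu]})\to0\quad\text{as }\nu\to0.
\end{equation}
Otherwise, after changing the sign of $h$ if necessary, some sequence $h^m$ of these functions has $L(h^m)\ge a>0$. Take $\eta>0$ small, and take $f$ near $f^{S^*}$ with $\ell-\eta a<L(f)<\ell$. The pairs $f+\eta h^m$ lie in $\cS^\circ$ and in a fixed $\cS_M$, and they have $\theta>u$. Their curves converge uniformly to those of $f$, where $\theta<u$. This contradicts continuity.

\emph{Step 2: only one date matters.} Let $\mathcal V_c^+$ be the space of $h\in L^\infty$ supported in $[c,\tau]$. Let $\mathcal V_c^-$ be the space of $h$ supported in $[0,c]$ with $\int h_0=\int h_1=0$.

For $c\in(0,\tau)$, the functional $L$ vanishes on at least one of these two spaces. If not, choose small $h^\pm\in\mathcal V_c^\pm$ with $L(h^+)=-L(h^-)\ne0$. The pair with density $f^{S^*}+h^-+h^+$ lies in $\Pi$ and agrees with $S^*$ at $c$. The splice of $S^*$ with this pair has density $f^{S^*}+h^+$, which lies in $\cS^\circ\setminus\Pi$. This is a contradiction.

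Let $c^*$ be the infimum of the $c\in[0,\tau]$ for which $L$ vanishes on $\mathcal V_c^+$. By \eqref{small}, $L$ vanishes on $\mathcal V_{c^*}^+$, so $c^*>0$. For each $c\in(0,c^*)$ it vanishes on $\mathcal V_c^-$. Thus there is a single $q\in\RR^2$ with $L(h)=q'\int h$ for all $h$ supported in any such $[0,c]$. By \eqref{small} again, $L(h)=q'\int_0^{c^*}h$ for every $h$. Consequently $q\ne0$ and, for some number $e$,
\[
\Pi=\{S\in\cS^\circ:\ q'S(c^*)=e\}.
\]

\emph{Step 3: $e=0$.} Fix $c\in(0,c^*)$. For $\mu\ne1$ close to one, there is $U\in\cS^\circ$ with $U(c)=\mu S^*(c)$ and $U(c^*)=S^*(c^*)$. Then $U\in\Pi$. The splice of $S^*$ and $U$ at $c$ also lies in $\Pi$, and its value at $c^*$ is $S^*(c^*)/\mu$. Hence $e/\mu=e$, so $e=0$. This gives $\Pi=\{S\in\cS^\circ:\rho^S(c^*)=r\}$ for some $r>0$.

\emph{Step 4: the date is the same for all levels.} Any two positive values of $\rho$ at two distinct positive dates are attained by some pair in $\cS^\circ$. Since different level sets are disjoint, all regular levels share one date $c$.

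Let $S,U\in\cS^\circ$ have the same ratio at $c$. Then the whole segment between them has that ratio. If $\theta(S)\ne\theta(U)$, the segment meets a regular level set and so lies inside it, which is absurd. Hence $\theta=g(\rho(c))$ on $\cS^\circ$. The function $g$ is continuous, as one sees from pairs with constant hazards. Its level sets are intervals, because those of $\theta$ are convex, so $g$ is monotone. The identity extends to $\cS$ by continuity along segments. \qed

\subsection*{Proof of Theorem \ref{t:exact}}

Under Assumption \ref{a:sep} and \eqref{h0r}, for $y\in E$,
\[
\PP(Q\ge y\mid T=t,X)=A_t(y)B(y,X),
\]
where $A_0=G_0$, $A_1=rG_1$, and $B(y,X)=\EE[G(y|X,V)\,\PP(Y\ge y\mid T=0,X,V)\mid X]$. Given the assignments, the pairs are iid, $X_i^1$ and $X_i^0$ are independent with a common law, and
\[
\PP(Q_i^{\min}\ge y\mid X_i^1,X_i^0)=A_0(y)A_1(y)\,B(y,X_i^1)\,B(y,X_i^0).
\]
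This expression is symmetric in the two covariate vectors. The events $\{Q_i^{\min}\ge y\}$, $y\in E$, are nested, so their conditional probabilities determine their joint conditional law. Hence the joint law of these events and $(X_i^1,X_i^0)$ is unchanged when the covariate vectors are swapped. A swap changes the sign of the $i$th summand of the statistic. Part 1 is now the standard property of randomization tests: if the law of the data is invariant under a finite group, a statistic exceeds the $1-\alpha$ quantile of its values over the orbit with probability at most $\alpha$ \citep[Theorem 15.2.1]{lehmann}.

The mean of each summand is $H_1(y,x)H_0(y,\infty)-H_0(y,x)H_1(y,\infty)$, and each summand is a difference of two indicators of orthants. By \eqref{vc},
\[
KS^{sr}(1,\dots,1)\ge\sqrt m\,\Delta-K\big(\sqrt k+\sqrt{\log(1/\beta)}\big)
\]
with probability at least $1-\beta$. By the version of \eqref{vc} for signs, the critical value never exceeds $K(\sqrt k+\sqrt{\log(1/\alpha)})$. This proves part 2.

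Finally, if $\Delta=0$, then for each $y\in E$ the law of $X$ given $Q\ge y$ is the same in both arms. So $\PP(Q\ge y\mid T=1,X)/\PP(Q\ge y\mid T=0,X)$ is a.s.\ constant. When $V$ is constant, this quotient is the survival ratio times $G_1(y)/G_0(y)$, which gives \eqref{h0r}. \qed

\subsection*{Proof of Theorem \ref{t:other}}

\emph{Part 1.} Necessity follows from the proof of Theorem \ref{t:main}, part 1, with $\kappa_S=\kappa_U=1$. For sufficiency, define $\mathcal N$ from the present model and argue as in part 2 of that proof up to \eqref{usc}.

Let $A$ be a dyadic box with $\PP(X\in A)>0$. The members of $\fC$ are closed and convex, so for large $m$ the curves $S^m(\cdot|A)$ of this subpopulation under $\PP^m$ lie in $\cC^m$. Along a subsequence they converge to some $U\in\cC^*$. Because censoring is independent of $X$,
\[
N_t^m(dy,A)=\lambda_t^m(y|A)H_t^m(y,A)\,dy.
\]
The hazards are bounded and converge weakly, and $H_t^m$ converges boundedly almost everywhere. In the limit, $N_t(dy,A)=\lambda_t^U(y)H_t(y,A)\,dy$, so $S(\cdot|A)=U\in\cC^*$. Martingale convergence along dyadic partitions, together with equicontinuity, gives $S(\cdot|X)\in\cC^*$ a.s.

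\emph{Part 2.} This model contains that of Assumption \ref{a:main}, so $\theta=g(\rho(c))$ by Theorem \ref{t:ratio}. If $g$ is not constant, it takes some value at exactly one point $r$. Choose $S,U\in\cS$ that agree on $[0,c/2]$ and satisfy $\rho^S(c)=r$ and $U(c)=\mu S(c)$ with $\mu\ne1$. Mix them equally, and censor type $U$ at $c/2$ with probability $\varepsilon$, in the treated arm only.

The observed law is that of a single pair $R$, censored at $c/2$ with probability $\varepsilon/2$ in the treated arm, where
\[
R_0(c)=\frac{1+\mu}{2}\,S_0(c),\qquad R_1(c)=\frac{1+(1-\varepsilon)\mu}{2-\varepsilon}\,S_1(c).
\]
The two factors differ, so $\theta(R)\ne\theta(S)=\theta(U)$. Give the subgroup $x_1=1$ the curves $S$ and the same censoring as $R$. The random assignment of types in the proof of Theorem \ref{t:main}, part 1, now shows that no test has power above its size against this alternative. \qed

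\begin{thebibliography}{99}\small
\bibitem[Aalen et al.(2015)]{aalen} Aalen, O. O., Cook, R. J., and R{\o}ysland, K. (2015), ``Does Cox analysis of a randomized survival study yield a causal treatment effect?'' \emph{Lifetime Data Analysis}, 21, 579--593.
\bibitem[Colnet et al.(2023)]{colnet} Colnet, B., Josse, J., Varoquaux, G., and Scornet, E. (2023), ``Risk ratio, odds ratio, risk difference\ldots\ Which causal measure is easier to generalize?'' arXiv:2303.16008.
\bibitem[Crump et al.(2008)]{crump} Crump, R. K., Hotz, V. J., Imbens, G. W., and Mitnik, O. A. (2008), ``Nonparametric tests for treatment effect heterogeneity,'' \emph{Review of Economics and Statistics}, 90, 389--405.
\bibitem[Delbaen(2006)]{delbaen} Delbaen, F. (2006), ``The structure of m-stable sets and in particular of the set of risk neutral measures,'' in \emph{S\'eminaire de Probabilit\'es XXXIX}, Springer, 215--258.
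\bibitem[Ding et al.(2016)]{ding} Ding, P., Feller, A., and Miratrix, L. (2016), ``Randomization inference for treatment effect variation,'' \emph{Journal of the Royal Statistical Society, Series B}, 78, 655--671.
\bibitem[Filippov(1967)]{filippov} Filippov, A. F. (1967), ``Classical solutions of differential equations with multi-valued right-hand side,'' \emph{SIAM Journal on Control}, 5, 609--621.
\bibitem[Huitfeldt et al.(2021)]{huitfeldt} Huitfeldt, A., et al. (2021), ``Shall we count the living or the dead?'' arXiv:2106.06316.
\bibitem[Koletzko et al.(2026)]{koletzko} Koletzko, L., Dette, H., Bornkamp, B., Bretz, F., and Lange, Z. K. (2026), ``Testing for subgroup treatment effect consistency in the Cox model,'' arXiv:2608.02591.
\bibitem[Kong and Slud(1997)]{kong} Kong, F. H., and Slud, E. (1997), ``Robust covariate-adjusted logrank tests,'' \emph{Biometrika}, 84, 847--862.
\bibitem[Lehmann and Romano(2005)]{lehmann} Lehmann, E. L., and Romano, J. P. (2005), \emph{Testing Statistical Hypotheses}, 3rd ed., Springer.
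\bibitem[Martinussen and Vansteelandt(2013)]{martinussen} Martinussen, T., and Vansteelandt, S. (2013), ``On collapsibility and confounding bias in Cox and Aalen regression models,'' \emph{Lifetime Data Analysis}, 19, 279--296.
\bibitem[McDiarmid(1989)]{mcdiarmid} McDiarmid, C. (1989), ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, Cambridge University Press, 148--188.
\bibitem[Osom et al.(2026)]{osom} Osom, A., Shojaie, A., and Hudson, A. (2026), ``A general nonparametric framework for testing hypotheses about function-valued parameters,'' arXiv:2604.20045.
\bibitem[Robins and Ritov(1997)]{robins} Robins, J. M., and Ritov, Y. (1997), ``Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models,'' \emph{Statistics in Medicine}, 16, 285--319.
\bibitem[Sant'Anna(2021)]{santanna} Sant'Anna, P. H. C. (2021), ``Nonparametric tests for treatment effect heterogeneity with duration outcomes,'' \emph{Journal of Business \& Economic Statistics}, 39, 816--832; arXiv:1612.02090.
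\bibitem[Shah and Peters(2020)]{shah} Shah, R. D., and Peters, J. (2020), ``The hardness of conditional independence testing and the generalised covariance measure,'' \emph{Annals of Statistics}, 48, 1514--1538.
\bibitem[Sheps(1958)]{sheps} Sheps, M. C. (1958), ``Shall we count the living or the dead?'' \emph{New England Journal of Medicine}, 259, 1210--1214.
\bibitem[Steinwart et al.(2014)]{steinwart} Steinwart, I., Pasin, C., Williamson, R., and Zhang, S. (2014), ``Elicitation and identification of properties,'' in \emph{Proceedings of the 27th Conference on Learning Theory}, 482--526.
\bibitem[van der Vaart and Wellner(1996)]{vdvw} van der Vaart, A. W., and Wellner, J. A. (1996), \emph{Weak Convergence and Empirical Processes}, Springer.
\bibitem[Vansteelandt et al.(2014)]{vansteelandt} Vansteelandt, S., Martinussen, T., and Tchetgen Tchetgen, E. J. (2014), ``On adjustment for auxiliary covariates in additive hazard models for the analysis of randomized experiments,'' \emph{Biometrika}, 101, 237--244.
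\end{thebibliography}

\end{document}
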